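\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\Rc}{\mathcal{R}_{\rm cut}}
\newcommand{\Rs}{\mathcal{R}_{\rm spec}}
\newcommand{\Ro}{\mathcal{R}_{\rm or}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Sharp Limits on the Gain from Modifying\\ Training Directions in Function Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Modified natural gradient descent trains a wide network along a chosen set of eigendirections of the empirical neural tangent kernel. We determine how much the best choice can gain over simply cutting the small eigenvalues. For the two-layer ReLU kernel with $N$ uniform samples on the sphere $\mathbb S^d$, $d\ge2$, the largest gain of any eigenvalue criterion is $N^{1/(d+2)}$, up to logarithmic factors. For Gaussian features with the same spectrum we remove the logarithms, and the bound holds even for an oracle that sees the target and the label noise. More precisely, if the tuned cut-off has error $\rho\ge1/N$, the oracle has error at least of order $\rho^{3/2}+\rho(N\rho)^{-1/d}$. For general decaying spectra the limit is $\rho^2+1/N$, and the largest gain is of order $\sqrt N$. Each limit is attained by keeping a single band of eigenvalues.
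\end{abstract}

\section{Introduction}
A very wide network trains as a linear model governed by its neural tangent kernel (NTK) \cite{jacot}, so its training splits along the eigendirections of the kernel matrix. Yu, Lu and Chen \cite{yu} use this to define Modified natural gradient descent (Modified NGD), which fits some of these directions and freezes the others. They propose a criterion for choosing the directions. In experiments with perturbed training inputs, they find that it does better than the usual rule of cutting the small eigenvalues. Their analysis does not say how large such an advantage can be.

The usual rule, also called principal component regression, is hard to beat. Kim et al.\ \cite{kim} recently proved that for Gaussian features it is within a constant factor of every rule whose weights increase with the eigenvalue. Modified NGD gives up exactly this monotonicity. We therefore ask by what factor the best possible choice of directions can beat the best cut-off, when training and test data have the same distribution.

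We answer this question with matching examples and lower bounds.
\begin{itemize}
\item For the ReLU NTK on $\mathbb S^d$, $d\ge2$, the largest gain over all targets and all eigenvalue criteria is $N^{1/(d+2)}$, up to logarithms (Theorems \ref{thm:band} and \ref{thm:sphere}). This concerns the actual kernel, with no Gaussian approximation.
\item For Gaussian features we find the exact order of the smallest error that is compatible with a given cut-off error $\rho$, allowing the criterion to use any information at all (Theorem \ref{thm:gauss}). It is never below order $\rho^{3/2}$ for the NTK spectrum, and never below order $\rho^2$ for a general decaying spectrum.
\end{itemize}
If the empirical eigendirections were those of the population, the gain on the sphere would be about $N^{1/d}$. It is polynomially smaller because each population eigenfunction leaks into many empirical directions. Keeping those directions costs variance, and freezing them costs bias. The main work is to show that no choice avoids both costs.

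\section{Related Work}
Comparisons of estimators on each individual problem were made by Dhillon et al.\ \cite{dhillon} for fixed design and by Wu et al.\ \cite{wu} for random design. The closest result to ours is that of Kim et al.\ \cite{kim}. For Gaussian design and bounded signal-to-noise ratio, they show that with probability $0.99$ the conditional risk of the tuned cut-off is at most a constant times the risk of any nondecreasing filter with values in $[0,1]$. They allow every covariance, whereas we assume a decay condition. Under that condition we find what replaces their constant once monotonicity is dropped. Our upper bound for the cut-off (Lemma \ref{lem:cut}) is of a known type \cite{hucker,kim}. We prove it because we need it in expectation and on the sphere.

It has long been known that components of small variance can be the useful ones \cite{jolliffe}. In a fixed orthogonal basis the best selection has the ideal risk of Donoho and Johnstone \cite{dj}. Threshold rules in an eigenbasis are analysed in \cite{rochet,silin}, and optimal filters in the proportional regime in \cite{lecoiu,lu}. We know of no earlier work that determines the largest gain of an arbitrary selection of empirical eigendirections over the cut-off.

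Several of our tools are borrowed. Lemma \ref{lem:stein} combines Stein's integration by parts \cite{stein} with infinitesimal rotations, in the spirit of Wahl's equivariant Cram\'er--Rao inequality \cite{wahl}. A Cram\'er--Rao bound on the bias of monotone filters also appears in \cite{kim}. Our perturbation bounds are relative in the sense of \cite{jirak,stank}, and one step is the Sylvester equation argument of Davis and Kahan \cite{dk}. The treatment of low degrees in Proposition \ref{prop:bias} is a standard dimension count; compare \cite{ghorbani}.

\section{Preliminaries}
\subsection{Problem Setup}
We observe $y_n=f(x_n)+\varepsilon_n$ for $n\le N$, with i.i.d.\ inputs and independent standard normal noise, and write $\mathcal Y=(y_n)$. The output of the initial network has been subtracted from the labels, so training starts from zero. Norms of functions are $L^2$ norms under the input distribution. We always assume $0<\|f\|\le1$, which bounds the signal-to-noise ratio.

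Write the kernel as $\sum_a\nu_a\phi_a(x)\phi_a(x')$, with orthonormal $\phi_a$ and $\nu_1\ge\nu_2\ge\dots>0$, and let $f=\sum_a\theta_a\phi_a$. In suitable coordinates the Jacobian of the network is $\mathbf J(x)=(\sqrt{\nu_a}\phi_a(x))_a\in\ell^2$. Let $(e_a)$ be the standard basis and $\Sigma=\operatorname{diag}(\nu_a)$. A vector $v$ represents the function $\ip{v}{\mathbf J(\cdot)}$, whose norm is $\|\Sigma^{1/2}v\|$.

Let $W$ have columns $w_a=N^{-1/2}(\phi_a(x_n))_{n\le N}$, and put $\Xi_{ab}=\ip{w_a}{w_b}-\mathbf 1\{a=b\}$. The normalized kernel matrix and the empirical Fisher matrix are
\[
K=W\Sigma W^\top,\qquad \hS=\frac1N\sum_n\mathbf J(x_n)\mathbf J(x_n)^\top=\Sigma+\Delta,\qquad\text{where }\Delta=\Sigma^{1/2}\Xi\Sigma^{1/2}.
\]
They have the same nonzero eigenvalues $\lambda_1\ge\dots\ge\lambda_N$. Choose orthonormal eigenvectors $u_i$ of $K$ as measurable functions of $K$. Then $v_i=\lambda_i^{-1/2}\Sigma^{1/2}W^\top u_i$ are orthonormal eigenvectors of $\hS$. The $i$th \emph{training direction} is the function $\psi_i=\lambda_i^{-1/2}\ip{v_i}{\mathbf J(\cdot)}$. Its vector of values on the sample is $\sqrt N u_i$, and $\|\psi_i\|^2=\ip{v_i}{\Sigma v_i}/\lambda_i$.

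\subsection{Modified Natural Gradient Descent}
By \cite[Corollary 1]{yu}, Modified NGD converges to
\[
\hat f_h=\sum_{i=1}^N h_i\,\ip{u_i}{\mathcal Y/\sqrt N}\,\psi_i,
\]
where $h_i=1$ for a kept direction and $h_i=0$ for a frozen one. We allow any \emph{mask} $h\in[0,1]^N$, which also covers early stopping. The excess generalization error is $\mathcal R(h)=\E\|\hat f_h-f\|^2$.

\begin{defn}
A mask is \emph{spectral} if $h_i=\varphi(\lambda_i,K)$ for a measurable $\varphi$ with values in $[0,1]$. For a target $f$, let
\[
\Rc=\inf_{0<\tau\le\infty}\mathcal R\big((\mathbf 1\{\lambda_i\ge\tau\})_i\big),\qquad
\Rs=\inf_{h\text{ spectral}}\mathcal R(h),\qquad
\Ro=\E\min_{h\in[0,1]^N}\|\hat f_h-f\|^2 .
\]
\end{defn}
All three are tuned with knowledge of $f$, and $\Ro\le\Rs\le\Rc\le\|f\|^2$. Spectral masks include every criterion that looks only at the eigenvalues. The oracle error $\Ro$ bounds every criterion from below, including that of \cite[Corollary 2]{yu}, which uses the labels and the true distribution.

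\section{Main Results}
\subsection{Decomposition of the generalization error}
We begin with the assumptions. Let $m_\ell\asymp(\ell+1)^{d-1}$ be the dimension of the spherical harmonics of degree $\ell$ on $\mathbb S^d\subset\mathbb R^{d+1}$.

\begin{assum}[Decay]\label{as:decay}
There is a constant $C_0$ with $\sum_{a>k}\nu_a\le C_0k\nu_k$ for all $k\ge1$.
\end{assum}

\begin{assum}[NTK spectrum]\label{as:ntk}
The $\nu_a$ are positive numbers $\mu_0,\mu_1,\dots$, where $\mu_\ell$ is repeated $m_\ell$ times and
$\mu_\ell=\ell^{-p}\big(\alpha_\pm+\alpha'_\pm/\ell+O(\ell^{-2})\big)$. Here $p>d\ge1$, $\alpha_\pm>0$, and the sign is the parity of $\ell$.
\end{assum}

Assumption \ref{as:decay} is in force throughout. It covers summable power laws and geometric decay. Assumption \ref{as:ntk} implies it, because then $\nu_k\asymp k^{-p/d}$. The NTK of a two-layer ReLU network with biases satisfies Assumption \ref{as:ntk} with $p=d+1$, as we check in the Supplementary Material.

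Under Assumption \ref{as:ntk} we have $\log(\mu_\ell/\mu_{\ell+2})=2p/\ell+O(\ell^{-2})$. Count the even and the odd degrees separately. For $t=\nu_k$ and any interval $U\subset[t/4,4t]$ of length at most $rt$, this gives
\begin{equation}\label{eq:count}
\#\{a:\nu_a\in U\}\lesssim k^{1-1/d}+rk,
\end{equation}
and the reverse inequality holds for $U=[(1-r)t,t]$ with $r\le1/2$.

We consider two designs.
\begin{itemize}
\item \emph{Spherical design.} The inputs are uniform on $\mathbb S^d$, Assumption \ref{as:ntk} holds, and the eigenfunctions for $\mu_\ell$ are the harmonics of degree $\ell$. We put $L=\log N$. We often use the addition theorem, which says that $\sum_a\phi_a(x)^2=m_\ell$ when $a$ runs over degree $\ell$.
\item \emph{Gaussian design.} The $\phi_a(x)$ are independent standard normal variables, as in \cite{kim}. We put $L=1$.
\end{itemize}
All statements are for sufficiently large $N$. That threshold and all implied constants depend only on the spectrum, never on $f$ or the mask.

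\begin{lem}\label{lem:dec}
For a spectral mask let $B=\sum_ih_iv_iv_i^\top$. In both designs,
\[
\mathcal R(h)=\frac sN+\sum_a\theta_a^2b_a,\qquad s=\E\sum_ih_i^2\|\psi_i\|^2,\qquad b_a=\frac{\E\|\Sigma^{1/2}(I-B)e_a\|^2}{\nu_a}.
\]
In the spherical design $b_a$ depends only on the degree of $\phi_a$.
\end{lem}
\begin{proof}
The noise contributes $s/N$. Without noise, the target represented by $v$ is estimated by $Bv$, so $b_a$ is the error for the target $\phi_a$. Both $K$ and the law of the sample are unchanged by a common orthogonal map of the inputs in the spherical design, and by sign changes of the $w_a$ in the Gaussian design. Fix a sample and average the noiseless error over this group. In the Gaussian design the cross terms cancel. On the sphere we obtain a bounded $O(d+1)$-invariant quadratic form in $f$. By Schur's lemma it is scalar on each degree and has no cross terms. Now take expectations.
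\end{proof}

Note that $0\preceq B\preceq I$ and that $B$ commutes with $\hS$. At a level $t=\nu_k$ we use the norms $|v|_\pm=\|(\Sigma+t)^{\pm1/2}v\|$, with the Frobenius norm when $v$ is a matrix, and the quantities
\[
\eta=\|(\Sigma+t)^{-1/2}\Delta(\Sigma+t)^{-1/2}\|,\qquad
\Lambda=\|(\Sigma+t)^{1/2}(\hS+t)^{-1/2}\|^2,\qquad
D=\sum_a\frac{\nu_a}{\nu_a+t}\lesssim k .
\]
Let $T$ be a contraction commuting with $\hS$, and let $g$ be a Borel function. The definitions give
\begin{equation}\label{eq:calc}
|\Delta v|_-\le\eta|v|_+,\qquad |Tv|_+^2\le\Lambda(1+\eta)|v|_+^2,\qquad |g(\hS)v|_+\le\Lambda\sup_{\lambda\ge0}\big[(\lambda+t)|g(\lambda)|\big]\,|v|_- .
\end{equation}
The min-max principle gives $|\lambda_a-\nu_a|\le\eta(\nu_a+t)$. If $\eta\le1/16$ then $\Lambda\le2$. Finally, whenever $\lambda_i\ge t/2$,
\begin{equation}\label{eq:psi}
\|\psi_i\|^2\le3\Lambda,\qquad\text{and}\qquad\|\psi_i\|^2\ge1/2\ \text{ if }\eta\le1/16 .
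\end{equation}
The next two lemmas hold in both designs and are proved in the Supplementary Material.

\begin{lem}\label{lem:conc}
There is $c_0>0$ such that the following hold for $t=\nu_k$ and $kL\le c_0N$.
\begin{enumerate}
\item[(i)] $\mathbb P(\eta>1/16)\le N^{-10}$, $\ \|\eta\|_{L^8}\lesssim\sqrt{kL/N}$ and $\|\Lambda\|_{L^8}\lesssim1$.
\item[(ii)] If $\omega_a\ge0$ is a function of $\nu_a$, then $\|\sum_a\omega_a\Xi_{ak}^2\|_{L^2}\lesssim N^{-1}\sum_a\omega_a$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:cut}
For every integer $k\ge0$, $\ \Rc\lesssim kL/N+\sum_{a>k}\theta_a^2$.
\end{lem}

\subsection{Generalization error of a band of directions}
We first construct the examples. They use only weights $0$ and $1$.

\begin{thm}\label{thm:band}
There are $k_0,c_1>0$ with the following property. Let $k_0\le k\le c_1N/L$ and $f=\sqrt{k/N}\,\phi_k$, and let $h^\delta_i=\mathbf 1\{|\lambda_i-\nu_k|\le\delta\nu_k\}$.
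\begin{enumerate}
\item[(a)] Under Assumption \ref{as:ntk}, in either design, $\mathcal R(h^\delta)\lesssim\delta k/N$ for $\delta=\max\{k^{-1/d},\sqrt{kL/N}\}$.
\item[(b)] In the Gaussian design with $\nu_a=2^{-a}$, $\ \mathcal R(h^{\delta})\lesssim1/N+(k/N)^2$ for $\delta=1/4$.
\end{enumerate}
In both cases every mask $h_i=\varphi(\lambda_i)$ with nondecreasing $\varphi$ has $\mathcal R(h)\gtrsim k/N$. In particular $\Rc\asymp k/N$.
\end{thm}

\begin{proof}
Put $t=\nu_k$. Take $k_0$ large and $c_1$ small, so that $\delta\le1/4$ and Lemma \ref{lem:conc} applies.

\emph{Monotone masks.} Work on the event $\eta\le1/16$. There are $\gtrsim k$ indices with $\nu_a\ge9t$, and each has $\lambda_a\ge8t$. If $\varphi(8t)\ge1/2$, then \eqref{eq:psi} gives $s\gtrsim k$. Otherwise $B\preceq I/2+\hS/(8t)$. Then $\ip{e_k}{Be_k}\le3/4$, and so $b_k\gtrsim1$. Either way $\mathcal R(h)\gtrsim k/N$.

\emph{Variance of the band.} If $\eta\le1/16$ and $\lambda_a$ is kept, then $|\nu_a-t|\le(\delta+3\eta)t\le t/2$. By \eqref{eq:count}, \eqref{eq:psi} and Lemma \ref{lem:conc}, we get $s\lesssim\delta k$ in case (a) and $s\lesssim1$ in case (b). The event $\eta>1/16$ adds at most $3N\E[\Lambda\mathbf 1\{\eta>1/16\}]\lesssim1$.

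\emph{Bias of the band.} Let $S=\{a:|\nu_a-t|\le\delta t\}$, with coordinate projection $P_S$. We correct $e_k$ to first order:
\[
z=\sum_{a\notin S}\frac{\Delta_{ak}}{t-\nu_a}e_a,\qquad\text{so that}\qquad(\hS-t)(e_k+z)=P_S\Delta e_k+\Delta z .
\]
Outside the band, $(\lambda+t)/|\lambda-t|\le3/\delta$. Writing $e_k=(e_k+z)-z$ and using \eqref{eq:calc},
\[
|(I-B)e_k|_+\le\frac{3\Lambda}{\delta}\big(|P_S\Delta e_k|_-+\eta|z|_+\big)+\sqrt{\Lambda(1+\eta)}\,|z|_+ .
\]
Here $|P_S\Delta e_k|_-^2\le t\sum_{a\in S}\Xi_{ak}^2$, and $|z|_+^2=t\sum_{a\notin S}\omega_a\Xi_{ak}^2$ with $\omega_a=\nu_a(\nu_a+t)/(\nu_a-t)^2$.

The indices with $|\nu_a-t|\ge t/2$ contribute at most $25D$ to $\sum_{a\notin S}\omega_a$. In case (b) there are no others. In case (a) we group the others by the dyadic size $r\ge\delta$ of $|\nu_a-t|/t$, and by \eqref{eq:count} each group contributes $\lesssim rk/r^2$. So in both cases $\sum_{a\notin S}\omega_a\lesssim k/\delta$ and $|S|\lesssim\delta k$. H\"older's inequality and Lemma \ref{lem:conc} now give
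\[
b_k\lesssim\frac{|S|}{N\delta^2}+\Big(1+\frac{kL}{N\delta^2}\Big)\frac{k}{N\delta}\lesssim\frac{k}{N\delta}.
\]
This is $\lesssim\delta$ in case (a) and $\lesssim k/N$ in case (b). Insert these bounds into $\mathcal R(h^\delta)=s/N+b_kk/N$.
\end{proof}

\subsection{Generalization error lower bound on the sphere}
We now show that no target and no spectral mask gives a substantially larger gain.

\begin{thm}\label{thm:sphere}
In the spherical design with $d\ge2$, and in particular for the two-layer ReLU NTK,
\[
\Big(\frac N{\log N}\Big)^{1/(d+2)}\ \lesssim\ \sup_{0<\|f\|\le1}\frac{\Rc}{\Rs}\ \lesssim\ N^{1/(d+2)}(\log N)^6 .
\]
\end{thm}

In this subsection the design is spherical, $d\ge2$ and $G=N^{1/(d+2)}$. The theorem rests on the following trade-off between variance and bias.

\begin{prop}\label{prop:bias}
There is $c_2>0$ such that, for every degree $\ell$ and every spectral mask with
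\begin{equation}\label{eq:small}
s\le c_2\,\frac{\min\{(\ell+1)^d,N\}}{GL^5},
\end{equation}
we have $b_a\gtrsim1/(GL)$ for all $a$ of degree $\ell$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:sphere}]
The first inequality is Theorem \ref{thm:band}(a) with $k\asymp(N/L)^{d/(d+2)}$. For the second, take a spectral mask and put $M=sGL^5/c_2$. If $M>N$, then $\mathcal R(h)\ge s/N\ge c_2/(GL^5)$, while $\Rc\le1$. If $M\le N$, Proposition \ref{prop:bias} applies to every degree with $(\ell+1)^d\ge M$. The other degrees lie among the first $k\lesssim M$ indices, with $k=0$ if $M\le1$. Lemmas \ref{lem:cut} and \ref{lem:dec} give
\[
\Rc\lesssim\frac{ML}{N}+GL\sum_a\theta_a^2b_a\lesssim GL^6\,\mathcal R(h).\qedhere
\]
\end{proof}

To prove the proposition, fix $\ell$. Write $\mu=\mu_\ell$ and $m=m_\ell$, and let $P$ be the coordinate projection onto degree $\ell$. Define
\[
X=\frac{(I-B)P}{\sqrt{m\mu}},\qquad\beta=\|\Sigma^{1/2}X\|_F^2,\qquad\pi=\frac{\tr P(I-B)}{m}.
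\]
By Lemma \ref{lem:dec}, $b_a=\E\beta$ for each $a$ of degree $\ell$. Also,
\begin{equation}\label{eq:pi}
\beta\ge\|P(I-B)P\|_F^2/m\ge\pi^2,\qquad\mu\|X\|_F^2\le\pi .
\end{equation}
We need two lemmas, proved in the Supplementary Material. The first says that part of every degree lies in the null space of $\hS$. The second limits how much of the perturbation $\Delta P$ a single eigenvector can absorb.

\begin{lem}\label{lem:null}
For every sample and every mask, $\pi\gtrsim\min\{1,\nu_N/\mu\}$.
\end{lem}

\begin{lem}\label{lem:eig}
Let $G\le\ell\le N^{1/d}$. Put $\ell'=\min\{\ell,\lfloor(N/G)^{1/d}\rfloor\}$, $t=\mu_{\ell'}$ and $k=(\ell')^d$, so that $t=\nu_{k'}$ for some $k'\asymp k$. There is an event $\Omega$ of probability at least $1-N^{-5}$ on which $\eta\lesssim\sqrt{kL/N}$, $\ \hS\preceq CL(\Sigma+\nu_N)$, and
\[
\|P\Delta v_i\|^2\lesssim\mu t\,\frac LN\Big(m+\frac{L^4k^2}N\Big)\qquad\text{for all $i$ with }\lambda_i\in[t/2,2t].
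\]
\end{lem}

\begin{proof}[Proof of Proposition \ref{prop:bias}]
\emph{Step 1: extreme degrees.} If $\ell>N^{1/d}$, Lemma \ref{lem:null} and \eqref{eq:pi} give $\beta\gtrsim1$. If $\ell<G$, then \eqref{eq:small} gives $s\le m/4$. By the addition theorem, $\sum_i\lambda_i\|Pv_i\|^2=\tr P\hS=m\mu$. Moreover $\mu\|Pv_i\|^2/\lambda_i\le\|\psi_i\|^2$. Cauchy--Schwarz yields
\[
\E\tr PB=\E\sum_ih_i\|Pv_i\|^2\le\sqrt{sm}\le m/2,
\]
so $\E\beta\ge(\E\pi)^2\ge1/4$.

\emph{Step 2: the commutation identity.} Now let $G\le\ell\le N^{1/d}$, and take $\ell',t,k,\Omega$ from Lemma \ref{lem:eig}. We have $N/G^2=G^d\le k\le N/G$, so $\eta\le1/16$ on $\Omega$. Put
\[
\delta=\frac{Gk}{4N}\le\frac14,\qquad S=\{a:|\nu_a-t|\le\delta t\},\qquad\text{and note that }\ \frac kN\le16\delta^2 .
\]
Since $B$ commutes with $\hS$ and $(\hS-\mu)P=\Delta P$,
\begin{equation}\label{eq:comm}
(\hS-\mu)X=(I-B)\Delta P/\sqrt{m\mu}.
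\end{equation}
Let $\Pi$ be the spectral projection of $\hS$ for the complement of $[t/2,2t]$. Multiplying \eqref{eq:comm} by $P_S\Sigma^{-1/2}$ gives
\begin{equation}\label{eq:three}
\frac{P_S\Xi P}{\sqrt m}=\underbrace{P_S\Sigma^{-1/2}(\hS-\mu)X}_{T_1}
+\underbrace{\frac{P_S\Sigma^{-1/2}(I-\Pi)B\Delta P}{\sqrt{m\mu}}}_{T_2}
+\underbrace{\frac{P_S\Sigma^{-1/2}\Pi B\Delta P}{\sqrt{m\mu}}}_{T_3}.
\end{equation}
The left side does not involve the mask. By the addition theorem, its squared Frobenius norm has mean at least $(|S|-1)/N$ and never exceeds $4|S|$. We have $|S|\ge2$, and $|S|\gtrsim\delta k$ by the reverse of \eqref{eq:count}. Hence
\begin{equation}\label{eq:left}
\E\big[\mathbf 1_\Omega\|P_S\Xi P\|_F^2\big]/m\gtrsim\delta k/N\asymp Gk^2/N^2 .
\end{equation}
In Steps 3 and 4 we work on $\Omega$.

\emph{Step 3: the bias controls $T_1$.} We claim that
\begin{equation}\label{eq:T1}
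\|T_1\|_F^2\lesssim L\delta^2\beta+L^2k^2/N^2 .
\end{equation}
Suppose first that $\ell'=\ell$, so $t=\mu$. Writing $\hS-t=(\Sigma-t)+\Delta$ gives $\|T_1\|_F\lesssim\delta\sqrt\beta+\eta|X|_+$. Take the inner product of \eqref{eq:comm} with $X$, and use \eqref{eq:calc} and $|P|_+^2=2tm$. This gives
\[
t\|X\|_F^2\le\beta+\eta|X|_+^2+C\eta|X|_+ .
\]
Since $|X|_+^2=\beta+t\|X\|_F^2$, we get $|X|_+^2\lesssim\beta+\eta^2$. Now \eqref{eq:T1} follows from $\eta^2\lesssim kL/N\lesssim L\delta^2$.

Suppose next that $\ell'<\ell$. Then $\delta\asymp1$ and $\nu_N\lesssim\mu\lesssim t$. As $\|P_S\Sigma^{-1/2}\hS^{1/2}\|\lesssim1$,
\[
\|T_1\|_F^2\lesssim\|\hS^{1/2}X\|_F^2+\beta\lesssim L\big(\beta+\nu_N\|X\|_F^2\big).
\]
By \eqref{eq:pi} and Lemma \ref{lem:null}, $\nu_N\|X\|_F^2\le(\nu_N/\mu)\pi\lesssim\pi^2\le\beta$. This proves \eqref{eq:T1}.

\emph{Step 4: the variance controls $T_2$, and $T_3$ is small.} We have
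$\|T_2\|_F^2\lesssim(m\mu t)^{-1}\sum h_i^2\|P\Delta v_i\|^2$, where the sum is over $\lambda_i\in[t/2,2t]$. Lemma \ref{lem:eig} and \eqref{eq:psi} give
\[
\E\big[\mathbf 1_\Omega\|T_2\|_F^2\big]\lesssim\frac{sL}N+\frac{sL^5}{m}\cdot\frac{k^2}{N^2}.
\]
Both terms are $\lesssim c_2Gk^2/N^2$. For the first, \eqref{eq:small} gives the bound $Cc_2k/(GN)$ when $\ell'=\ell$, and we use $k\ge N/G^2$. When $\ell'<\ell$ it gives $c_2/G$, and we use $k\asymp N/G$. For the second, $sL^5/m\lesssim c_2\ell/G\le c_2G$, because $\ell\le N^{1/d}\le G^2$ for $d\ge2$.

For $T_3$, put $Y=(\hS+t)^{1/2}\Pi P_S$. Then
\[
(\hS-t)Y=Y(\Sigma-t)P_S+(\hS+t)^{1/2}\Pi\Delta P_S .
\]
On the range of $\Pi$ we have $|\lambda-t|\ge t/2$ and $(\lambda+t)/|\lambda-t|\le3$, while $\|(\Sigma-t)P_S\|\le t/4$. Hence $\|Y\|\le\|Y\|/2+3\|(\hS+t)^{-1/2}\Delta P_S\|$, and so $\|Y\|\lesssim\eta\sqrt t$. Since $P_S\Pi B\Delta P=Y^\top B(\hS+t)^{-1/2}\Delta P$, we obtain $\|T_3\|_F^2\lesssim\eta^2|\Delta P|_-^2/(m\mu)$. The addition theorem gives $\E|\Delta P|_-^2\le m\mu D/N$. Therefore $\E[\mathbf 1_\Omega\|T_3\|_F^2]\lesssim Lk^2/N^2$.

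\emph{Step 5: conclusion.} Combining \eqref{eq:three}, \eqref{eq:left} and Steps 3 and 4,
\[
G\frac{k^2}{N^2}\lesssim L\delta^2\,\E\beta+(L^2+c_2G)\frac{k^2}{N^2},
\]
with a constant that does not depend on $c_2$. For small $c_2$ and large $N$ the last term can be absorbed on the left. Since $\delta^2=G^2k^2/(16N^2)$, we get $\E\beta\gtrsim1/(GL)$.
\end{proof}

\begin{remark}
The exponent $1/(d+2)$ does not depend on the smoothness $p$ of the kernel. It comes from the use of empirical directions. For a target of degree $\ell$, the estimator $\sum_a\ip{w_a}{\mathcal Y/\sqrt N}\phi_a$, summed over that degree, has error at most $2m_\ell/N$. By Theorem \ref{thm:band} with $k\asymp N/\log N$, selecting population directions therefore gains a factor of order at least $(N/\log N)^{1/d}$.
\end{remark}

\subsection{Generalization error lower bound for arbitrary criteria}
In the Gaussian design we can treat criteria that see the labels, and we lose only constants.

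\begin{thm}\label{thm:gauss}
Consider the Gaussian design, and let $\rho=\Rc$. If $\rho\le1/N$, then $\Ro\gtrsim\rho$. If $\rho\ge1/N$, then
\begin{align}
\Ro&\gtrsim\rho^2+1/N&&\text{under Assumption \ref{as:decay},}\label{eq:sq}\\
\Ro&\gtrsim\rho^{3/2}+\rho\,(N\rho)^{-1/d}&&\text{under Assumption \ref{as:ntk}.}\label{eq:32}
\end{align}
Both bounds are sharp, the first for $\nu_a=2^{-a}$ and the second for every spectrum satisfying Assumption \ref{as:ntk}. That is, for each $\rho\in[1/N,1]$ there are a target with $\Rc\asymp\rho$ and a band mask whose error has the order of the right side.
\end{thm}

Let $\mathbf f=W\theta$ be the normalized noiseless labels, and put
\[
c_i=\ip{u_i}{\mathbf f},\qquad\Phi=\sum_{i=1}^N\frac{c_i^2}{1+Nc_i^2}.
\]
Up to a factor $2$, $\Phi$ is the ideal risk $\sum_i\min\{c_i^2,1/N\}$ of \cite{dj} in the empirical eigenbasis. The following reduction is proved in the Supplementary Material.

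\begin{lem}\label{lem:transfer}
In the Gaussian design, $\Ro\gtrsim\E\Phi\gtrsim\min\{\|f\|^2,1/N\}$.
\end{lem}

The next lemma shows that no target can be very sparse in the empirical eigenbasis.

\begin{lem}\label{lem:stein}
In the Gaussian design, let $k\ge0$, $2\le n\le N$ and $\delta>0$. Suppose that for each $j>k$ there are at least $2n$ indices $a\ne j$ with $|1-\nu_j/\nu_a|\le\delta$. Then, with an absolute constant,
\[
\E\Phi\gtrsim\min\Big\{\frac nN,\ \frac{n}{n+N\delta^2}\sum_{j>k}\theta_j^2\Big\}.
\]
\end{lem}

\begin{proof}
For each $j>k$, choose a set $S_j$ of $n$ such indices, all smaller than $j$ or all larger than $j$. There is a finite set $\mathcal T$ of indices $j>k$, all of the same one of these two types, with $\Theta:=\sum_{j\in\mathcal T}\theta_j^2\ge\frac13\sum_{j>k}\theta_j^2$. Let $R_j$ be an orthogonal projection of rank $n-1$ on the coordinates $S_j$ that annihilates $(\theta_a/\nu_a)_{a\in S_j}$. Put $A_j=R_j(I-\nu_j\Sigma^{-1})$, so that $\|A_j\|_F^2\le n\delta^2$. Define
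\[
F=\sum_i\frac{c_i}{\sqrt{1+Nc_i^2}}\,u_i,\qquad Q=\sum_i(1+Nc_i^2)^{-3/2}u_iu_i^\top .
\]
Then $\|F\|^2=\Phi$, and $Q$ is the derivative of $F$ with respect to $\mathbf f$ at fixed $K$. The inequality $1-y^{3/2}\le\frac32(1-y)$ on $[0,1]$ gives $\|I-Q\|_F^2\le\tr(I-Q)\le\frac32N\Phi$.

\emph{A flow that fixes the kernel matrix.} Let $g$ be a unit vector in the range of $R_j$. Consider the linear flow
\[
\dot w_j=Wg,\qquad\dot w_a=-\frac{\nu_j}{\nu_a}g_aw_j\quad(a\in S_j),
\]
with all other columns fixed. It preserves volume, and direct differentiation gives
\[
\dot K=0,\qquad\dot{\mathbf f}=\theta_jWg,\qquad\dot Wg=-\nu_j\ip{g}{\Sigma^{-1}g}\,w_j .
\]
Thus the $u_i$ are constant along the flow. The function $H=\ip{F}{Wg}$ is therefore smooth along it, and $H$ and $\dot H$ are bounded by polynomials in the moving columns. Change variables by the flow in the Gaussian integral $\E H$ and differentiate at time zero. This gives
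\[
\E\dot H=N\,\E\Big[H\sum_a\ip{w_a}{\dot w_a}\Big]=N\,\E\big[H\ip{w_j}{W(I-\nu_j\Sigma^{-1})g}\big].
\]
Here $\dot H=\theta_j\ip{QWg}{Wg}-\nu_j\ip{g}{\Sigma^{-1}g}\ip{F}{w_j}$. Summing over an orthonormal basis $g$ of the range of $R_j$,
\begin{equation}\label{eq:stein}
\theta_j\,\E\tr(QWR_jW^\top)=\E\ip{F}{q_j},\qquad q_j=(n-1)w_j+\big(NWA_jW^\top-(\tr A_j)I\big)w_j .
\end{equation}

\emph{The right side.} The matrix in parentheses is centred and independent of $w_j$. Its off-diagonal entries have variance $\|A_j\|_F^2$, and its diagonal entries have at most twice that variance. Hence
\[
\E\|q_j\|^2\le(n-1)^2+(N+1)\|A_j\|_F^2\le n^2+2Nn\delta^2 .
\]
For distinct $j,j'\in\mathcal T$, either $j\notin S_{j'}$ or $j'\notin S_j$. In the first case $\ip{q_j}{q_{j'}}$ is odd in $w_j$, and in the second it is odd in $w_{j'}$. So it has mean zero, and Cauchy--Schwarz gives
\[
\sum_{j\in\mathcal T}\theta_j\,\E\ip{F}{q_j}\le\big(\E\Phi\cdot\Theta\,(n^2+2Nn\delta^2)\big)^{1/2}.
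\]

\emph{The left side.} We have $\E\tr WR_jW^\top=n-1$ and $\E\|WR_jW^\top\|_F^2=(n-1)(1+n/N)\le2(n-1)$. If $N\E\Phi>(n-1)/12$, the lemma holds. Otherwise
\[
\E\tr(QWR_jW^\top)\ge n-1-\big(\tfrac32N\E\Phi\cdot2(n-1)\big)^{1/2}\ge(n-1)/2 .
\]
Multiply \eqref{eq:stein} by $\theta_j$ and sum over $\mathcal T$. Comparing the two sides gives $\E\Phi\ge\Theta(n-1)^2/(4n^2+8Nn\delta^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
Since $\rho\le\|f\|^2$, Lemma \ref{lem:transfer} gives $\Ro\gtrsim\min\{\rho,1/N\}$. This proves all the lower bounds when $\rho\lesssim1/N$. Put $k=\lfloor cN\rho\rfloor$ for a small constant $c$. We may assume $k\ge4$, and Lemma \ref{lem:cut} gives $\sum_{j>k}\theta_j^2\gtrsim\rho\asymp k/N$.

If $a\le k<j$, then $|1-\nu_j/\nu_a|\le1$. Lemma \ref{lem:stein} with $n=\lfloor k/2\rfloor$ and $\delta=1$ gives $\E\Phi\gtrsim\rho^2$. This proves \eqref{eq:sq}.

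For \eqref{eq:32}, take $\delta=\sqrt{k/N}$ and $M=k^{1-1/d}+\delta k$. We must show $\Ro\gtrsim M/N$, and this is already known if $M$ is bounded. Otherwise, the reverse of \eqref{eq:count} at $t=\nu_j$ with $r=\delta/2$ shows that Lemma \ref{lem:stein} applies with some $n\asymp M$, $n\le k$. It gives
\[
\E\Phi\gtrsim\min\Big\{\frac nN,\ \frac n{n+k}\cdot\frac kN\Big\}\gtrsim\frac MN .
\]
Sharpness follows from Theorem \ref{thm:band} with $k\asymp N\rho$ chosen in $[k_0,c_1N]$.
\end{proof}

\begin{coro}\label{cor:gain}
In the Gaussian design under Assumption \ref{as:ntk}, for every $d\ge1$,
\[
\sup_f\frac{\Rc}{\Rs}\asymp\sup_f\frac{\Rc}{\Ro}\asymp N^{1/(d+2)} .
\]
Under Assumption \ref{as:decay} alone, both suprema are $\lesssim\sqrt N$. Both are $\asymp\sqrt N$ for $\nu_a=2^{-a}$.
\end{coro}
\begin{proof}
The maximum of $\min\{\rho^{-1/2},(N\rho)^{1/d}\}$ is attained at $\rho=N^{-2/(d+2)}$. The maximum of $\min\{\rho^{-1},N\rho\}$ is attained at $\rho=N^{-1/2}$. Apply Theorem \ref{thm:gauss}.
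\end{proof}

\begin{remark}
In the Gaussian design, Assumption \ref{as:ntk} was used only through $\nu_k\asymp k^{-p/d}$ and the two directions of \eqref{eq:count}. These also hold, with $d=1$, for $\nu_a=a^{-p}$. So the largest gain is of order $N^{1/3}$ for every power law with $p>1$.
\end{remark}

\section{Insights on existing algorithms}
\textbf{Cutting small eigenvalues.} Theorem \ref{thm:band} supports the view of \cite{yu} that this rule can be improved, and shows that the gain can be polynomial without any distribution shift. Theorem \ref{thm:gauss} limits the effect on learning curves. Suppose that in the Gaussian design with the NTK spectrum the tuned cut-off has error of order $N^{-r}$, where $0<r\le1$. Then no criterion has error $o(N^{-3r/2})$.

\textbf{Validation and thresholding.} The criterion of \cite{yu}, a search over all $2^N$ masks with unlimited validation data, and hard or soft thresholding in the empirical eigenbasis \cite{silin} all have error at least $\Ro$. By Corollary \ref{cor:gain}, in the Gaussian design with the NTK spectrum, their largest gain exceeds that of a well-placed band by at most a constant factor.

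\textbf{Self distillation.} With fixed regularization parameters $\tau_r>0$, self distillation of kernel ridge regression applies the weights $\prod_r\lambda_i/(\lambda_i+\tau_r)$ \cite{mobahi}. These are monotone. Hence, for the ReLU NTK and the extremal target of Theorem \ref{thm:sphere}, a band beats any number of rounds by a factor of order at least $(N/\log N)^{1/(d+2)}$.

\section{Conclusion}
We determined the largest factor by which a choice of training directions can beat the tuned cut-off. Its exponent is $1/(d+2)$ for the two-layer ReLU NTK on $\mathbb S^d$, $d\ge2$. For Gaussian features we found the whole trade-off up to constants, even for an oracle.

Our results concern weights in $[0,1]$, a bounded signal-to-noise ratio, and equal training and test distributions. As in \cite{kim}, the extremal targets depend on $N$. In the spherical design a logarithmic gap remains, and we have not proved the lower bound for $d=1$ or for masks that depend on the labels. Theorem \ref{thm:gauss} covers those two cases only for Gaussian features.

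\begin{thebibliography}{99}\small
\bibitem{yu} Y. Yu, W. Lu and B. Chen. Modify training directions in function space to reduce generalization error. arXiv:2307.13290, 2023.
\bibitem{jacot} A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. \emph{NeurIPS}, 2018.
\bibitem{kim} J. Kim, H. Fu, P. Bartlett, J. D. Lee and J. Wu. Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440, 2026.
\bibitem{dhillon} P. Dhillon, D. Foster, S. Kakade and L. Ungar. A risk comparison of ordinary least squares vs ridge regression. \emph{JMLR} 14, 2013.
\bibitem{wu} J. Wu, P. Bartlett, S. Kakade, J. D. Lee and B. Yu. Risk comparisons in linear regression: implicit regularization dominates explicit regularization. \emph{COLT}, 2026. arXiv:2509.17251.
\bibitem{hucker} L. Hucker and M. Wahl. A note on the prediction error of principal component regression in high dimensions. arXiv:2212.04959, 2022.
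\bibitem{jolliffe} I. Jolliffe. A note on the use of principal components in regression. \emph{Applied Statistics} 31, 1982.
\bibitem{dj} D. Donoho and I. Johnstone. Ideal spatial adaptation by wavelet shrinkage. \emph{Biometrika} 81, 1994.
\bibitem{rochet} P. Rochet. A threshold regularization method for inverse problems. arXiv:1105.0490, 2011.
\bibitem{silin} I. Silin and J. Fan. Canonical thresholding for non-sparse high-dimensional linear regression. arXiv:2007.12313, 2020.
\bibitem{lecoiu} R. Lecoiu, D. Mukherjee and P. Sur. Self-distillation is optimal among spectral shrinkage estimators. arXiv:2605.17778, 2026.
\bibitem{lu} T. Lu, G. Goodhill and H. Hu. Optimal spectral shrinkage via Krylov approximation. arXiv:2611.02122, 2026.
\bibitem{stein} C. Stein. Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 9, 1981.
\bibitem{wahl} M. Wahl. Van Trees inequality, group equivariance, and estimation of principal subspaces. arXiv:2107.08723, 2021.
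\bibitem{jirak} M. Jirak and M. Wahl. Perturbation bounds for eigenspaces under a relative gap condition. \emph{Proc. Amer. Math. Soc.} 148, 2020.
\bibitem{stank} B. Stankewitz and M. Wahl. Higher-order spectral perturbation expansions II: kernel matrices and manifold learning. arXiv:2606.16373, 2026.
\bibitem{dk} C. Davis and W. Kahan. The rotation of eigenvectors by a perturbation III. \emph{SIAM J. Numer. Anal.} 7, 1970.
\bibitem{ghorbani} B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari. Linearized two-layers neural networks in high dimension. \emph{Ann. Statist.} 49, 2021.
\bibitem{mobahi} H. Mobahi, M. Farajtabar and P. Bartlett. Self-distillation amplifies regularization in Hilbert space. \emph{NeurIPS}, 2020.
\bibitem{bach} F. Bach. Breaking the curse of dimensionality with convex neural networks. \emph{JMLR} 18, 2017.
\bibitem{basri} R. Basri, D. Jacobs, Y. Kasten and S. Kritchman. The convergence rate of neural networks for learned functions of different frequencies. \emph{NeurIPS}, 2019.
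\bibitem{kl} V. Koltchinskii and K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. \emph{Bernoulli} 23, 2017.
\bibitem{minsker} S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. \emph{Statist. Probab. Lett.} 127, 2017.
\bibitem{ds} K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem{hmt} N. Halko, P.-G. Martinsson and J. Tropp. Finding structure with randomness. \emph{SIAM Review} 53, 2011.
\end{thebibliography}

\clearpage
\section*{Supplementary Material}

\section*{The spectrum of the ReLU NTK}
Take a two-layer ReLU network with Gaussian initial weights and trainable biases that start at zero. On the sphere, with $u=\ip{x}{x'}$, its NTK is a combination of $1$, $\kappa_0(u)$, $u\kappa_0(u)$ and $\kappa_1(u)$ with positive coefficients; see for example \cite{basri}. Here $\kappa_0$ and $\kappa_1$ are the arc-cosine kernels of the step function and the ReLU.

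Let $r\in\{0,1\}$ and $\ell>r$. By \cite[Appendix D]{bach} and the duplication formula, the eigenvalue of $\kappa_r$ at degree $\ell$ vanishes when $\ell-r$ is even. When $\ell-r$ is odd, it is a positive constant times
\[
\Gamma\Big(\frac{\ell-r}2\Big)^2\Big/\,\Gamma\Big(\frac{\ell+r+d+1}2\Big)^2 .
\]
By the three-term recurrence, the eigenvalue of $u\kappa_0$ at degree $\ell\ge1$ is the average of those of $\kappa_0$ at degrees $\ell-1$ and $\ell+1$, with weights $\ell/(2\ell+d-1)$ and $(\ell+d-1)/(2\ell+d-1)$. So $\kappa_0$ supplies the odd degrees and $u\kappa_0$ the even ones, and every $\mu_\ell$ is positive. Stirling's series gives the expansion in Assumption \ref{as:ntk} with $p=d+1$. The kernel $\kappa_1$ contributes only to the remainder.

\section*{Concentration inequalities}
We use two standard facts.

First, let $V$ be diagonal, with $0\preceq V\preceq I$, $\|V\|\ge1/2$ and $\tr V\le M$. In the spherical design, let $V$ also be constant on each degree. For $x\ge1$, with probability at least $1-e^{-x}$,
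\begin{equation}\label{eq:bern}
\|V^{1/2}\Xi V^{1/2}\|\lesssim\sqrt\omega+\omega,\qquad
\omega=\begin{cases}(M+x)/N&\text{in the Gaussian design,}\\ M(x+\log2M)/N&\text{in the spherical design.}\end{cases}
\end{equation}
The Gaussian case is from \cite{kl}. The spherical case is Bernstein's inequality with intrinsic dimension \cite{minsker}. It applies because $\sum_aV_{aa}\phi_a^2=\tr V$ at every point of the sphere.

Second, let $Z$ be a standard Gaussian $n\times k$ matrix with $n\ge k+4$. With probability at least $1-2e^{-x^2/2}$, its singular values lie within $\sqrt k+x$ of $\sqrt n$ \cite{ds}. For $x\ge1$, its pseudoinverse satisfies \cite[Proposition 10.4]{hmt}
\begin{equation}\label{eq:pinv}
\mathbb P\Big(\|Z^\dagger\|\ge\frac{e\sqrt n}{n-k+1}\,x\Big)\le x^{-(n-k+1)} .
\end{equation}

\section*{Proof of Lemma \ref{lem:conc}}
\begin{proof}
(i) Apply \eqref{eq:bern} with $V=\Sigma(\Sigma+t)^{-1}$ and $M=D\lesssim k$. Integrating the tail gives the bound on $\|\eta\|_{L^8}$. For any fixed $q$, it also gives $\mathbb P(\eta>1/16)\le N^{-q}$ if $c_0$ is small enough. In the spherical design we always have $\Lambda\le1+\nu_1/t\lesssim N^{p/d}$, so the choice $q=10+8p/d$ gives $\|\Lambda\|_{L^8}\lesssim1$.

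In the Gaussian design, split a vector as $v=v'+v''$ after its first $k$ coordinates, and let $W'$ consist of the first $k$ columns of $W$. Then
\[
\|\Sigma^{1/2}v''\|^2\le t\|v\|^2,\qquad\|\hS^{1/2}v''\|^2\le(1+2\eta)t\|v\|^2,
\]
and $\|\Sigma^{1/2}v'\|\le\|W'^\dagger\|\big(\|\hS^{1/2}v\|+\|\hS^{1/2}v''\|\big)$. So $\Lambda\lesssim(1+\|W'^\dagger\|^2)(1+\eta)$. By \eqref{eq:pinv} and \eqref{eq:bern}, both factors have bounded moments of order $16$.

(ii) We may normalize $\sum_a\omega_a=1$. The quantity of interest is $\|N^{-1}\sum_n(\zeta_n-\E\zeta_n)\|^2$, where $\zeta_n=(\sqrt{\omega_a}\phi_a(x_n)\phi_k(x_n))_a$. Expanding the fourth power, its second moment is
\[
\lesssim N^{-2}(\E\|\zeta_1\|^2)^2+N^{-3}\E\|\zeta_1\|^4 .
\]
In the Gaussian design both expectations are bounded. On the sphere $\|\zeta_1\|^2=\phi_k(x_1)^2$. This has mean $1$, and by the addition theorem it is $\lesssim k\le N$.
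\end{proof}

\section*{Proof of Lemma \ref{lem:cut}}
\begin{proof}
If $k=0$ or $kL>c_0N$, use $\Rc\le\|f\|^2\le1$. Otherwise put $t=\nu_k$ and keep the directions with $\lambda_i\ge t/2$. Their number is at most
\[
3\tr\hS(\hS+t)^{-1}\le3\Lambda\sum_a\frac{\nu_a}{\nu_a+t}\|w_a\|^2 .
\]
The last sum equals $D$ on the sphere, and its $L^2$ norm is at most $\sqrt3D$ in the Gaussian design. By \eqref{eq:psi} and Lemma \ref{lem:conc}, $s\lesssim k$.

For $a\le k$ we have $(I-B)e_a=g(\hS)\Delta e_a$, where $g(\lambda)=(\lambda-\nu_a)^{-1}$ for $\lambda<t/2$ and $g(\lambda)=0$ otherwise. By \eqref{eq:calc}, $|(I-B)e_a|_+\le3\Lambda\eta\sqrt{2\nu_a}$. Hence $b_a\lesssim kL/N$.

For every $a$,
\[
\|\Sigma^{1/2}Be_a\|^2\le\Lambda\ip{e_a}{B(\hS+t)e_a}\le3\Lambda\nu_a\|w_a\|^2,
\]
so $b_a\le2+6\E[\Lambda\|w_a\|^2]$. In the Gaussian design this is bounded, by Cauchy--Schwarz. On the sphere we average over the degree of $a$, on which $b_a$ is constant and $\|w_a\|^2$ averages to $1$. Thus $b_a\lesssim1$, and Lemma \ref{lem:dec} finishes the proof.
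\end{proof}

\section*{Proof of Lemma \ref{lem:null}}
\begin{proof}
Let $q\lesssim N^{1/d}$ be the least integer for which the spherical polynomials of degree at most $q$ form a space of dimension $M\ge2N$. Those that vanish at all the inputs form a subspace of dimension at least $M/2$. Take an orthonormal basis $(p_r)$ of this subspace and put $\chi=M^{-1}\sum_rp_r^2$. Then $\chi$ has degree at most $2q$, vanishes at the inputs, and has $\int\chi\ge1/2$. By the addition theorem, $0\le\chi\le1$.

For $a$ of degree $\ell$, let $z_a$ represent the polynomial $\chi\phi_a$. Then $\hS z_a=0$ and $\ip{e_a}{z_a}=\mu^{-1/2}\int\chi\phi_a^2$. Also $\|z_a\|^2\le1/\mu_*$, where
\[
\mu_*=\min_{j\le\ell+2q}\mu_j\gtrsim\min\{\mu,\nu_N\}.
\]
Since $I-B$ dominates the projection onto the null space of $\hS$,
\[
\ip{e_a}{(I-B)e_a}\ge\frac{\ip{e_a}{z_a}^2}{\|z_a\|^2}\ge\frac{\mu_*}{\mu}\Big(\int\chi\phi_a^2\Big)^2 .
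\]
Average over $a$. Jensen's inequality and the addition theorem give $\pi\ge\mu_*/(4\mu)$.
\end{proof}

\section*{Proof of Lemma \ref{lem:eig}}
\begin{proof}
Put $n=m+L^4k^2/N$, $r=n/k$ and $\gamma=\sqrt{nL/N}$. Since $m\lesssim N^{1-1/d}$ and $k\le N/G$, we have $\gamma\le1$. Cut $[t/4,4t]$ into consecutive intervals of length $rt$, the last one possibly shorter. Let $P_1,P_2,\dots$ project onto the coordinates whose $\nu_a$ lie in these intervals, and let $P_0$ project onto the remaining coordinates. There are $O(k)$ intervals. By \eqref{eq:count} and $m\gtrsim k^{1-1/d}$, each member of the family $\mathcal Q=\{P,P_1,P_2,\dots\}$ has rank $\lesssim n$.

Apply \eqref{eq:bern} with $x=10L$ to $\Sigma(\Sigma+t)^{-1}$ and to $\Sigma(\Sigma+\nu_N)^{-1}$. This gives the first two claims. Apply it also to the entrywise maxima $\max\{Q,Q'\}$ and $\max\{Q,\Sigma(\Sigma+t)^{-1}\}$, for nonzero $Q,Q'\in\mathcal Q$. By a union bound, with probability at least $1-N^{-5}$ we have in addition
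\[
\|Q\Xi Q'\|\lesssim\gamma,\qquad\|Q\Xi\Sigma^{1/2}(\Sigma+t)^{-1/2}\|\lesssim\sqrt{(n+k)L/N}\qquad\text{for all }Q,Q'\in\mathcal Q .
\]
This defines $\Omega$.

Let $v$ be a unit eigenvector of $\hS$ with eigenvalue $\lambda\in[t/2,2t]$. Then $|v|_+^2\le\Lambda(\lambda+t)\lesssim t$. Put $\psi=\Sigma^{1/2}v/\sqrt t$, so that $\|\psi\|\lesssim1$, and let $y=\max_{Q\in\mathcal Q}\|Q\Xi\psi\|$. The eigenvalue equation reads
\[
(\lambda-\Sigma)v=\Delta v,\qquad\text{or equivalently}\qquad(\lambda-\Sigma)\psi=\Sigma\Xi\psi .
\]
On the range of $P_0$ we have $\nu_a+t\le5|\lambda-\nu_a|$. The first form therefore gives $|P_0v|_+\le5|\Delta v|_-\lesssim\eta\sqrt t$. Consequently, for $Q\in\mathcal Q$,
\[
\|Q\Xi P_0\psi\|\lesssim\eta\sqrt{(n+k)L/N}\lesssim\gamma+kL/N\lesssim\gamma .
\]
If the $j$th interval is at distance at least $qrt$ from $\lambda$, with $q\ge1$, the second form gives $\|P_j\psi\|\le4y/(qr)$. For the interval containing $\lambda$ and its neighbours we use $\|P_j\psi\|\lesssim1$. Summing the harmonic series,
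\[
y\lesssim\gamma+\gamma\sum_{j\ge1}\|P_j\psi\|\lesssim\gamma+\frac{\gamma L}{r}\,y .
\]
By the choice of $n$, we have $\gamma L/r=L^{3/2}k/\sqrt{nN}\le L^{-1/2}$. Hence $y\lesssim\gamma$ for large $N$. Since $P\Delta v=\sqrt{\mu t}\,P\Xi\psi$, this is the last claim.
\end{proof}

\section*{Proof of Lemma \ref{lem:transfer}}
\begin{proof}
We have $\|\mathbf f\|^2/(1+N\|\mathbf f\|^2)\le\Phi\le\|\mathbf f\|^2$, and $\|\mathbf f\|^2$ has the law of $\|f\|^2\chi^2_N/N$. So $\E\Phi\gtrsim\min\{\|f\|^2,1/N\}\ge\|f\|^2/N$.

Next we compare the test error with the error on the sample. Let a prime denote the first $4N$ coordinates and a double prime the rest. Put $t=\nu_{4N}$ and $K''=W''\Sigma''W''^\top$. Let $R$ be an orthogonal projection of rank $4N-1$ on $\mathbb R^{4N}$ that annihilates $\Sigma'^{-1}\theta'$. On an event $\Omega'$ of probability at least $1-e^{-cN}$,
\begin{gather*}
\|W'\|\le4,\qquad\|RW'^\top\zeta\|\ge\|\zeta\|/2\ \text{ for all }\zeta\in\mathbb R^N,\qquad\|K''\|\lesssim t,\\
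\|W''\theta''\|\le2\|\theta''\|,\qquad\|W''\Sigma''\theta''\|\le2t\|\theta''\| .
\end{gather*}
The first two are the singular value bounds. The third follows from $\|K''\|\le(1+2\eta)t$ and \eqref{eq:bern} with $M\asymp N$ and $x=N$. The last two are $\chi^2$ bounds.

For any mask, the coefficients of $\hat f_h-f$ in the basis $(\phi_a)$ have the form $\xi=\Sigma W^\top\zeta-\theta$ with $\zeta\in\mathbb R^N$. On $\Omega'$, the identity $R\Sigma'^{-1}\xi'=RW'^\top\zeta$ gives $t\|\zeta\|\le2\|\xi\|$. Then
\[
\|\theta''\|^2=\ip{\zeta}{W''\Sigma''\theta''}-\ip{\xi''}{\theta''}\le5\|\xi\|\,\|\theta''\| .
\]
It follows that $\|W\xi\|=\|W'\xi'+K''\zeta-W''\theta''\|\lesssim\|\xi\|$. Thus on $\Omega'$, simultaneously for all $h$,
\[
\|\hat f_h-f\|^2\gtrsim\|W\xi\|^2=\sum_i\big(h_i(c_i+g_i/\sqrt N)-c_i\big)^2,\qquad g_i=\ip{u_i}{\varepsilon}.
\]
Given the inputs, each $g_i$ is standard normal. If $c_i\ne0$, then $g_i\operatorname{sign}(c_i)\le-1$ with probability greater than $0.15$. In that case the $i$th term is at least $\min\{c_i^2,1/N\}$ for every $h_i\in[0,1]$. Hence $\Ro\gtrsim\E[\Phi\mathbf 1_{\Omega'}]$. By Cauchy--Schwarz, the complement of $\Omega'$ contributes at most $\sqrt3\|f\|^2e^{-cN/2}$ to $\E\Phi$. For large $N$ this is at most $\E\Phi/2$.
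\end{proof}

\end{document}
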